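# LIMITS OF A-POSTERIORI VERIFICATION: SPURIOUS FINITE ELEMENT MINIMIZERS FOR UNBOUNDED DIFFUSION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article deals with least-squares identification of finitely many diffusion parameters, discretized by Lagrange elements on fitted shape-regular meshes. For the problem without upper bounds and without regularization, we construct a three-dimensional example with one parameter and an open set of measurements. The continuous problem has exactly one local solution, which satisfies the second-order sufficient condition. On every sufficiently fine mesh the discrete problem has a unique global solution. It satisfies the discrete second-order condition with a mesh-independent constant in the logarithmic variable, and its state and cost converge. Nevertheless, its distance to the continuous solution tends to infinity, so no a-posteriori test can verify it. We characterize the polytopal partitions for which the discrete optimal values converge to the continuous one for all data. These include all planar partitions. If an upper bound $u_b$ or a Tikhonov parameter $\kappa$ is added to the example, the global discrete solution stays spurious until the mesh size at finitely many points is of order $1/u_b$ or $\sqrt\kappa$. These orders are sharp.

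**Key words.** parameter identification, sufficient optimality conditions, a-posteriori verification, spurious solutions, Lavrentiev phenomenon

**AMS subject classifications.** 49M25, 49K20, 65N21, 65N30

## 1. Introduction

The following identification problem is considered: Minimize

$$J(y)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2 \tag{P}$$

subject to $u\in U_{ad}\subset[1,\infty)^n$ and

$$-\operatorname{div}(a\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a=\sum_{i=1}^n u_i\chi_{\Omega_i}. \tag{1.1}$$

This is one of the two model problems of Akindeinde and Wachsmuth [1]. Their test takes a discrete solution $u_h$ and compares the smallest eigenvalue of the discrete Hessian with computable residuals. If the test is passed, then a local solution satisfying the second-order sufficient condition (SSC) lies within a known distance of $u_h$ [1, Theorems 3.21 and 3.22].

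Two improvements suggest themselves. First, one might dispense with the residuals once the discrete SSC constant, the states and the costs have stabilized under refinement. Second, one might hope that solving, testing and refining always terminates, provided that the continuous problem has a unique local solution with SSC and the discrete problems are solved globally.

For bounded $U_{ad}$ these hopes are reasonable, because the discrete reduced functionals converge uniformly together with their derivatives. However, the framework of [1] needs no upper bounds, and its prototypical cost has no regularization term. We show that in this generality both improvements are impossible, whatever test is used. The conditional statements of [1] are not contradicted, since the state residual in our example stays away from zero on all fine meshes. The experiments in [1] are two-dimensional and regularized, and they are not affected.

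Concerning earlier work, the discrete SSC was checked numerically by Mittelmann [10], and rigorous verification goes back to Rösch and Wachsmuth [12]. An adaptive version of [1] is given in [2]. Other error estimates for finitely many parameters are local around a nondegenerate solution [11], assume a compact parameter set [4], or treat linear-quadratic problems [5]. Unbounded diffusion parameters were studied by Cohen, Dahmen, Dolbeault and Somacal [7], whose compactification of the parameter set we use. They construct reduced spaces with contrast-independent accuracy and observe that these must contain functions which are constant on subdomains.

The mechanism behind our example has known relatives. Point contacts between subdomains spoil contrast-independent estimates for conforming elements, see [6, 15] and more recently [9, 14]. Functions of finite energy that jump at a point cause Zhikov's Lavrentiev gap [16], which conforming methods cannot overcome [3]. In topology optimization, where the number of controls grows with the mesh, optimizers exploit the artificial stiffness of checkerboards [8]. Here, in contrast, the control space is fixed and the Galerkin method converges for each admissible control. To our knowledge, spurious solutions that persist in this situation have not been described before.

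The main result is Theorem 3.5, which contains the example. Theorem 2.4 identifies the partitions that admit a gap between discrete and continuous optimal values. For all other partitions, Corollary 2.5 shows that a mesh-independent discrete SSC at interior points does carry over. Theorem 4.1 gives the sharp mesh condition for the example under regularization.

### 1.1. The framework

**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with a conforming triangulation $\mathcal T_0$ into closed simplices. The elements are divided into $n$ non-empty groups, and the cell $\Omega_i$ is the interior of the union of the $i$-th group. Moreover, $g,y_d\in L^2(\Omega)$.*

We equip $Y=H_0^1(\Omega)$ with $(v,w)_Y=\int_\Omega\nabla v\cdot\nabla w$. For $S\subset\{1,\dots,n\}$ let $\Omega_S=\bigcup_{i\in S}\Omega_i$ and

$$V_S=\{v\in Y:\ \nabla v=0\text{ on }\Omega_S\}.$$

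For $u\in[1,\infty]^n$ put

$$S(u)=\{i:u_i=\infty\},\qquad a_u(v,w)=\sum_{i\notin S(u)}u_i\int_{\Omega_i}\nabla v\cdot\nabla w .$$

On $V_{S(u)}$ we have $a_u(v,v)\ge\|v\|_Y^2$. The state $y(u)\in V_{S(u)}$ is defined by

$$a_u(y(u),v)=\int_\Omega gv\qquad\forall v\in V_{S(u)}. \tag{1.2}$$

For finite $u$ this is (1.1). Infinite values serve only as limits and are never admissible. The reduced functional is $f(u)=J(y(u))$.

The following geometric notion will be decisive. For given $S$, consider the elements of $\mathcal T_0$ that make up $\Omega_S$, together with the exterior $\mathbb R^d\setminus\Omega$. Two of these closed sets are *linked* if they share a point ($d=2$) or a segment ($d=3$). A *cluster* is the union of a class of the equivalence relation generated by linking. The cluster containing the exterior is the *ground*.

**Definition 1.1.** *The set $S$ is pinched if two different clusters have a common point. The partition is pinched if some $S$ is pinched.*

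By definition, no planar partition is pinched.

### 1.2. Discretization

**Assumption 2.** *The meshes $\mathcal T_h$ are conforming refinements of $\mathcal T_0$ with a common bound on the shape-regularity constant. The space $Y_h\subset Y$ consists of the continuous piecewise polynomials of a fixed degree $k\ge1$.*

Here $h$ is the largest element diameter. The meshes need not be quasi-uniform. Limits $h\to0$ hold along every sequence of such meshes, and "for small $h$" means for all such meshes with $h\le h_0$.

The discrete state $y_h(u)$ is the Galerkin solution of (1.2) in $Y_h\cap V_{S(u)}$, and $f_h(u)=J(y_h(u))$. At interior points we write the discrete SSC as

$$f_h'(u_h)=0,\qquad f_h''(u_h)[v,v]\ge\alpha\sum_{i=1}^n (v_i/u_{h,i})^2\quad\forall v\in\mathbb R^n. \tag{1.3}$$

This is the usual condition for the controls $\log u_i$. On bounded sets it is equivalent to the usual condition for $u$, up to a change of $\alpha$.

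**Notational convention.** The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, whereas orthogonality always refers to $Y$. Functions in $Y$ are extended by zero. The distance to a set $A$ is $d_A$. Generic positive constants $c,C$ depend neither on the mesh nor on $u$.

## 2. Convergence of the reduced functional for general partitions

We begin with a stability property of (1.2). For $Y_m=Y$ it is essentially contained in [7, Section 2].

**Lemma 2.1.** *Let $u^m\to u$ in $[1,\infty]^n$ and $S=S(u)$. Let $Y_m\subset Y$ be closed subspaces, and let $y_m$ be the Galerkin solution for $u^m$ in $Y_m\cap V_{S(u^m)}$. If there are $v_m\in Y_m\cap V_S$ with $v_m\to y(u)$ in $Y$, then $y_m\to y(u)$ in $Y$.*

*Proof.* Testing with $y_m$ shows that $\|y_m\|_Y^2\le a_{u^m}(y_m,y_m)\le C$. Hence every subsequence has a further subsequence with a weak limit $\hat y\in V_S$. For large $m$ we have $S(u^m)\subset S$, so $v_m$ is a test function and

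$$\|y_m-v_m\|_Y^2\le (g,y_m-v_m)-a_{u^m}(v_m,y_m-v_m).$$

Only the indices $i\notin S$ contribute to the last term. Thus the right-hand side tends to $(g,\hat y-y(u))-a_u(y(u),\hat y-y(u))=0$. □

In particular, $y(\cdot)$ is continuous on the compact set $[1,\infty]^n$. The same proof applies within any fixed closed subspace of $Y$, so $y_h(\cdot)$ is continuous there as well.

**Lemma 2.2.** *Every $v\in V_S$ is almost everywhere constant on each cluster. Let $Q$ be a cluster other than the ground, let $D$ be the union of the remaining clusters, and suppose $Z=Q\cap D\neq\emptyset$. Then*

$$\psi=\frac{d_D}{d_Q+d_D} \tag{2.1}$$

*belongs to $V_S$. It equals $1$ on $Q\setminus Z$ and $0$ on $D\setminus Z$, and $|\nabla\psi|\le C/d_Z$ in $\Omega$.*

*Proof.* The function $v\in H^1(\mathbb R^d)$ is constant on each element of $\Omega_S$ and on the exterior. Let $c_1,c_2$ be its values on two linked sets. If $d=2$, each set contains a circular sector centered at a common point. On almost every small circle around this point,

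$$\int_{\partial B_r}|\nabla v|^2\ge\frac{(c_1-c_2)^2}{2\pi r}.$$

Integration over $r$ forces $c_1=c_2$. If $d=3$, both sets contain a wedge along a common segment, and we apply this argument in the planes orthogonal to it.

If $Z\ne\emptyset$, then $d=3$ and $Z$ consists of vertices of $\mathcal T_0$. Near each $z\in Z$, the sets $Q$ and $D$ are closed cones that meet only in their apex $z$. Homogeneity and compactness give $d_Q+d_D\ge c\,d_Z$ on $\overline\Omega$. Therefore

$$|\nabla\psi|\le (d_Q+d_D)^{-1}\le C/d_Z\in L^2(\Omega).$$

Since $\psi$ is bounded, locally Lipschitz outside the finite set $Z$, and zero on the exterior, it belongs to $Y$. The remaining claims are immediate from (2.1). □

Let $W_S$ be the closed subspace of those $v\in V_S$ that take equal values on any two intersecting clusters. By Lemma 2.2, $W_S=V_S$ holds if and only if $S$ is not pinched. Finite element functions are continuous, so

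$$Y_h\cap V_S\subset W_S. \tag{2.2}$$

We use the Scott–Zhang operator $\Pi_h:Y\to Y_h$ of [13]. Its value at a Lagrange node $x$ is a weighted average over a simplex $\sigma_x\ni x$. This average equals $v(x)$ if $v|_{\sigma_x}$ is a polynomial of degree at most $k$. For nodes interior to an element, $\sigma_x$ is that element. Otherwise it is a freely chosen $(d-1)$-face, which must lie in $\partial\Omega$ if $x\in\partial\Omega$. For every such choice, $\|\Pi_hv\|_Y\le C\|v\|_Y$, and $\Pi_hv\to v$ in $Y$ as $h\to0$.

Given $S$, we choose $\sigma_x$ within an element of $\overline{\Omega_S}$ for all nodes $x\in\overline{\Omega_S}\setminus\partial\Omega$.

**Lemma 2.3.** *If $v\in Y$ coincides on $\Omega_S$ with some $v_h\in Y_h$, then $\Pi_hv=v$ on $\Omega_S$. In particular, $\Pi_hW_S\subset Y_h\cap V_S$.*

*Proof.* At nodes in $\overline{\Omega_S}\setminus\partial\Omega$ we have $\Pi_hv=v_h$ by the choice of $\sigma_x$. At nodes on $\partial\Omega$ both functions vanish. This proves the first claim.

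For $v\in W_S$, the cluster values assign a single number to each vertex of $\mathcal T_0$ in $\overline{\Omega_S}$, and this number is zero on $\partial\Omega$. Hence $v$ coincides on $\Omega_S$ with a piecewise linear function in $Y_h$. □

**Theorem 2.4.** *Let Assumptions 1 and 2 hold, and let $U_{ad}=[1,\infty)^n$. The following statements are equivalent.*

1. *The partition is not pinched.*
2. *For every $g\in L^2(\Omega)$, $\ \sup_{u\in U_{ad}}\|y(u)-y_h(u)\|_Y\to0$ as $h\to0$.*
3. *For all $g,y_d\in L^2(\Omega)$, $\ \inf_{U_{ad}}f_h\to\inf_{U_{ad}}f$ as $h\to0$.*

*If the partition is pinched, then there are $g,y_d\in C_c^\infty(\Omega)$ with $\lim_{h\to0}\inf_{U_{ad}} f_h=0<\inf_{U_{ad}} f$.*

*Proof.* Suppose that 1 holds and 2 fails. By compactness there are $h_m\to0$ and $u^m\to u\in[1,\infty]^n$ with $\|y(u^m)-y_{h_m}(u^m)\|_Y\ge c$. Since $y(u)\in V_{S(u)}=W_{S(u)}$, Lemma 2.3 allows us to apply Lemma 2.1 with $v_m=\Pi_{h_m}y(u)$. Thus $y_{h_m}(u^m)\to y(u)$. As $y(u^m)\to y(u)$ too, this is a contradiction.

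Statement 2 implies 3 because all states are uniformly bounded. It remains to prove the last claim, which shows that 3 implies 1.

Let $S$ be pinched. Take intersecting clusters $Q\ne Q'$, where $Q$ is not the ground, and let $\psi$ be given by (2.1). Choose $g_0\in C_c^\infty(\Omega_S)$ as a bump with integral $1$ in $Q$, plus a bump with integral $-1$ in $Q'$ if $Q'$ is not the ground. Then

$$(g_0,v)=0\quad\forall v\in W_S,\qquad (g_0,\psi)=1.$$

For $i\notin S$ choose $0\ne\eta_i\in C_c^\infty(\Omega_i)$, and set

$$y_d=\sum_{i\notin S}\eta_i\in W_S,\qquad g=g_0-\Delta y_d.$$

Let $u^*_i=\infty$ for $i\in S$ and $u_i^*=1$ otherwise. By (2.2), $y_h(u^*)$ is the orthogonal projection of $y_d$ onto $Y_h\cap V_S$. It converges to $y_d$ by Lemma 2.3. Continuity of $y_h(\cdot)$ yields $\inf f_h\le f_h(u^*)\to0$.

If $\inf f=0$, then $y(u)=y_d$ for some $u\in[1,\infty]^n$. Since $\nabla y_d\neq0$ on $\Omega_i$ for $i\notin S$, we have $S(u)\subset S$. Hence all elements of $V_S$ are test functions in (1.2). Testing with $\eta_i$ gives $u_i=1$ for $i\notin S$. Testing with $\psi$ then gives $(y_d,\psi)_Y=1+(y_d,\psi)_Y$, which is absurd. □

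In the absence of pinches, the discrete SSC is asymptotically reliable, however large the parameters are.

**Corollary 2.5.** *Let the partition not be pinched, and fix $g$, $y_d$ and $\alpha,\varepsilon>0$. Then the following holds for small $h$. If $u_h\in[2,\infty)^n$ satisfies (1.3), then there is $\bar u\in(1,\infty)^n$ with $f'(\bar u)=0$, $f''(\bar u)$ positive definite, and $|\log\bar u-\log u_h|\le\varepsilon$.*

*Proof.* Put $\Phi(s)=f(e^{s_1},\dots,e^{s_n})$ and define $\Phi_h$ likewise. For complex $s$ with $\operatorname{Re}s_i>-1$ and $|\operatorname{Im}s_i|<1$ we have $\operatorname{Re}e^{s_i}\ge e^{-1}\cos1$. By the Lax–Milgram lemma, the continuous and discrete states are holomorphic and uniformly bounded on this set. The same is true for $\Phi$ and $\Phi_h$, extended by the formula $\frac12\int(y-y_d)^2$.

Cauchy's estimates bound their derivatives up to order three on $[0,\infty)^n$, uniformly in $h$. By Theorem 2.4, $\Phi_h-\Phi\to0$ uniformly there. Comparison with difference quotients shows that the first and second derivatives of $\Phi_h-\Phi$ also tend to zero uniformly.

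At $s_h=\log u_h$ we have $\Phi_h'=0$ and $\Phi_h''\ge\alpha$. Hence there is a fixed $\rho\le\min(\varepsilon,\frac12)$ such that, for small $h$,

$$\Phi''\ge\alpha/2\ \text{ on }B_\rho(s_h),\qquad |\Phi'(s_h)|<\alpha\rho/4.$$

Then $\Phi>\Phi(s_h)$ on $\partial B_\rho(s_h)$, so $\Phi$ has a minimizer inside this ball. □

## 3. Analysis of a point contact

We now study the simplest pinched partition, in which one cell touches the boundary at isolated points.

**Assumption 3.** *Assumptions 1 and 2 hold with $d=3$ and $n=2$. The cell $\Omega_1$ is a connected Lipschitz domain, and $Z=\overline{\Omega_1}\cap\partial\Omega$ is finite and non-empty. The coefficient $u_2=1$ is fixed, and $u=u_1$ is the only control. The source satisfies $g\ge0$ and $\int_{\Omega_1}g>0$.*

An instance is given in Example 1 below. We write $h_Z$ for the largest diameter of an element of $\mathcal T_h$ in $\overline{\Omega_1}$ with a vertex in $Z$.

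For $S=\{1\}$ the clusters are $\overline{\Omega_1}$ and the exterior. Thus $V=V_S$ consists of the functions that are constant on $\Omega_1$, and $W=W_S$ of those that vanish there. By (2.2),

$$W_h:=Y_h\cap V=Y_h\cap W.$$

By Lemma 2.2, $W$ has codimension one in $V$. Let $\phi\in V$ be orthogonal to $W$ and positive on $\Omega_1$, with $\|\phi\|_Y=1$. It is the unique function of least norm with its value on $\Omega_1$. Hence $\phi=|\phi|\ge0$, and

$$\beta:=(g,\phi)>0.$$

Testing (1.2) with $\phi$ gives

$$(y(u),\phi)_Y=\beta\qquad\forall u\in[1,\infty]. \tag{3.1}$$

The discrete states will be seen to violate this identity by a fixed amount when $u$ is of order $1/h_Z$.

### 3.1. Spectral estimates

Let $b(v,w)=\int_{\Omega_1}\nabla v\cdot\nabla w$, and let $\ell(v)$ be the mean value of $v$ on $\Omega_1$.

**Lemma 3.1.** *There is $c_0>0$, independent of the mesh, such that*

$$c_0\|v\|_Y^2\le b(v,v)+\ell(v)^2 \tag{3.2}$$

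*for all $v\in Y$ orthogonal to $W$ and for all $v\in Y_h$ orthogonal to $W_h$.*

*Proof.* Let $X:H^1(\Omega_1)\to H^1(\mathbb R^3)$ be a bounded extension operator. Put $\tilde v=\psi\,X(v|_{\Omega_1})$, with $\psi$ from (2.1) for $Q=\overline{\Omega_1}$. Hardy's inequality states that

$$\int_{\mathbb R^3}\frac{w^2}{|x-z|^2}\le4\int_{\mathbb R^3}|\nabla w|^2\qquad\forall w\in H^1(\mathbb R^3).$$

Together with $|\nabla\psi|\le C/d_Z$ and the Poincaré inequality on $\Omega_1$, it gives $\tilde v\in Y$ and

$$\|\tilde v\|_Y^2\le C\|v\|_{H^1(\Omega_1)}^2\le C\big(b(v,v)+\ell(v)^2\big).$$

In the first case, $v-\tilde v\in W$ implies $\|v\|_Y\le\|\tilde v\|_Y$. In the second case, $v-\Pi_h\tilde v\in W_h$ by Lemma 2.3, so $\|v\|_Y\le\|\Pi_h\tilde v\|_Y\le C\|\tilde v\|_Y$. □

Let $T$ and $T_h$ be the self-adjoint operators that represent $b$ on $Y$ and on $Y_h$. Their spectra lie in $[0,1]$, and their kernels are $V$ and $W_h$. The next lemma shows that the direction $\phi$, which is missing from the discrete kernel, reappears with a small positive eigenvalue.

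**Lemma 3.2.** *The spectrum of $T$ lies in $\{0\}\cup[c_0,1]$. For small $h$, the operator $T_h$ has exactly one eigenvalue $\mu_h$ in $(0,c_0)$. It is simple and satisfies*

$$c\,h_Z\le\mu_h\le C\,h_Z. \tag{3.3}$$

*With a suitable sign, its normalized eigenfunction $\phi_h$ converges to $\phi$ in $Y$.*

*Proof.* For $v$ orthogonal to $V$, choose $s$ with $\ell(v-s\phi)=0$. Then (3.2) gives $c_0\|v\|_Y^2\le c_0\|v-s\phi\|_Y^2\le b(v,v)$. This proves the first claim.

Let $W_h^\perp$ be the orthogonal complement of $W_h$ in $Y_h$. By (3.2), $b(v,v)\ge c_0\|v\|_Y^2$ on $W_h^\perp\cap\ker\ell$. The min-max principle leaves room for at most one eigenvalue in $(0,c_0)$, counted with multiplicity. Let $\mu_h$ be the smallest eigenvalue on $W_h^\perp$.

For the upper bound, let $v\in Y_h$ equal $1$ at the nodes in $\overline{\Omega_1}\setminus Z$ and $0$ at all other nodes. On $\Omega_1$, the function $1-v$ is the sum of the nodal basis functions of the points of $Z$. Scaling gives $b(v,v)\le Ch_Z$, and $\ell(v)\ge\frac12$ for small $h$. Projection onto $W_h^\perp$ does not change $v$ on $\Omega_1$, and $\ell$ is bounded on $Y$. So the projected function has norm at least $c$, and $\mu_h\le Ch_Z$.

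For the lower bound, take an element $K\subset\overline{\Omega_1}$ of diameter $h_Z$ with a vertex in $Z$. Every $v\in Y_h$ vanishes at this vertex. An inverse estimate and the Sobolev–Poincaré inequality give

$$|\ell(v)|\le\|v-\ell(v)\|_{L^\infty(K)}\le Ch_Z^{-1/2}\|v-\ell(v)\|_{L^6(\Omega_1)}\le Ch_Z^{-1/2}b(v,v)^{1/2}.$$

Inserting this into (3.2) yields $\mu_h\ge ch_Z$.

Finally, let $P_h$ be the orthogonal projection onto $Y_h$. Then $P_h\phi\in W_h^\perp$ and $P_h\phi\to\phi$. Write $P_h\phi=s_h\phi_h+\rho_h$, where $s_h\ge0$ and $\rho_h$ belongs to the eigenvalues in $[c_0,1]$. We obtain

$$c_0\|\rho_h\|_Y^2\le b(P_h\phi,P_h\phi)\to b(\phi,\phi)=0.$$

Hence $s_h\to1$ and $\phi_h\to\phi$. □

### 3.2. Representation of the reduced functionals

It is convenient to use the variable $t=1/u$. Let $w=y(1)$, and let $w^0$ and $w_h^0$ be its orthogonal projections onto $W$ and $W_h$. Put

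$$\beta_h=(g,\phi_h),\qquad \theta_h(t)=\frac{t}{t+(1-t)\mu_h}.$$

The function $\theta_h$ is an increasing bijection of $[0,1]$, and

$$t\,(1-\theta_h(t))\le\mu_h. \tag{3.4}$$

**Lemma 3.3.** *For small $h$ and $t\in[0,1]$,*

$$y(1/t)=w^0+\beta\phi+R(t),\qquad y_h(1/t)=w_h^0+\theta_h(t)\beta_h\phi_h+R_h(t). \tag{3.5}$$

*The map $R$ is analytic near $[0,1]$ with $R(0)=0$. The function $\zeta=R'(0)$ is nonzero and orthogonal to $V$. As $h\to0$, we have $w_h^0\to w^0$ in $Y$, $\beta_h\to\beta$, and $R_h\to R$ in $C^2([0,1];Y)$.*

*Proof.* The state equations read

$$(I+(u-1)T)y(u)=w,\qquad (I+(u-1)T_h)y_h(u)=P_hw.$$

The spectral component belonging to $\lambda$ is therefore multiplied by $t/(t+(1-t)\lambda)$. Since $(w,v)_Y=(g,v)$, this gives (3.5) for $t>0$, where $R$ and $R_h$ collect the spectrum in $[c_0,1]$. The case $t=0$ follows by continuity.

For $\lambda\in[c_0,1]$ and $t\in[0,1]$, the denominator is at least $c_0$. Thus $R$ and $R_h$ are analytic near $[0,1]$ and vanish at $0$. Each of their derivatives is bounded on $[0,1]$ uniformly in $h$.

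Moreover, $T\zeta$ is the component of $w$ orthogonal to $V$. If it were zero, then $g=-\Delta w=0$ on $\Omega_1$, which is excluded. So $\zeta\ne0$.

The convergence of $w_h^0$ and $\beta_h$ follows from Lemmas 2.3 and 3.2. For fixed $t>0$ we have $\theta_h(t)\to1$, and $y_h(1/t)\to y(1/t)$ by Céa's lemma. Hence $R_h\to R$ pointwise. The bounds on the derivatives up to order three improve this to convergence in $C^2$. □

Define on $[0,1]^2$

$$F(t,\theta)=\tfrac12\|w^0+\theta\beta\phi+R(t)-y_d\|^2,$$

and define $F_h$ in the same way from $w_h^0,\beta_h,\phi_h,R_h$. Lemma 3.3 gives

$$F_h\to F\ \text{ in }C^2([0,1]^2),\qquad f(1/t)=F(t,1),\qquad f_h(1/t)=F_h(t,\theta_h(t)). \tag{3.6}$$

The continuous problem minimizes $F$ along the side $\theta=1$ of the square. The discrete problem minimizes along the graph of $\theta_h$, which approaches both this side and the side $t=0$. The second side carries the spurious solutions.

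### 3.3. Spurious local solutions

The quadratic function $F(0,\cdot)$ has second derivative $\beta^2\|\phi\|^2$, and its vertex lies at

$$\theta^*=\frac{(y_d-w^0,\phi)}{\beta\|\phi\|^2}.$$

**Theorem 3.4.** *Let Assumption 3 hold, and let $y_d$ satisfy $0<\theta^*<1$. For small $h$ there are stationary points $u_h$ of $f_h$ such that, as $h\to0$,*

$$\mu_hu_h\to\frac{1-\theta^*}{\theta^*},\qquad u_h^2f_h''(u_h)\to\big(\theta^*(1-\theta^*)\beta\|\phi\|\big)^2>0. \tag{3.7}$$

*In particular, $c/h_Z\le u_h\le C/h_Z$, and (1.3) holds with a mesh-independent $\alpha>0$. In contrast, $f$ has only finitely many stationary points in $[1,\infty)$.*

*The states $y_h(u_h)$ converge in $Y$ to $y^*=w^0+\theta^*\beta\phi$. The state residual $r_y=\|a_{u_h}(y_h(u_h),\cdot)-(g,\cdot)\|_{Y^*}$ and the limit $y^*$ satisfy*

$$\liminf_{h\to0}r_y\ge(1-\theta^*)\beta,\qquad \inf_{u\in[1,\infty]}\|y^*-y(u)\|_Y\ge(1-\theta^*)\beta. \tag{3.8}$$

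*Proof.* Fix a compact interval $\Theta\subset(0,1)$ with $\theta^*$ in its interior. The inverse of $\theta_h$ is

$$t_h(\theta)=\frac{\theta\mu_h}{1-\theta+\theta\mu_h},$$

which tends to zero in $C^2(\Theta)$. By (3.6), $G_h(\theta)=F_h(t_h(\theta),\theta)$ converges to $F(0,\theta)$ in $C^2(\Theta)$. For small $h$, the function $G_h$ is therefore strictly convex on $\Theta$ and has a unique minimizer $\vartheta_h$ there. It is interior, and $\vartheta_h\to\theta^*$.

Put $u_h=1/t_h(\vartheta_h)$. The first limit in (3.7) follows from the formula for $t_h$. In terms of $u$ we have $\theta=(1+(u-1)\mu_h)^{-1}$, and so $u\,d\theta/du=-\mu_hu\theta^2$. Since $G_h'(\vartheta_h)=0$, we get $f_h'(u_h)=0$ and

$$u_h^2f_h''(u_h)=G_h''(\vartheta_h)\,(\mu_hu_h\vartheta_h^2)^2.$$

This gives the second limit. The convergence of the states follows from (3.5).

Testing the residual with $\phi$ gives $(y_h(u_h),\phi)_Y-\beta\to(\theta^*-1)\beta$. Together with (3.1), this proves (3.8).

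It remains to count the stationary points of $f$. This function is defined and analytic on $(0,\infty)$. Choose $v\in C_c^\infty(\Omega_1)$ with $(g,v)\ne0$. Then $-u\,(y(u),\Delta v)=(g,v)$, so $f(u)\to\infty$ as $u\to0$. Hence $F(\cdot,1)$ is not constant. Being analytic near the compact interval $[0,1]$, it has finitely many stationary points there. □

The size of the discrete SSC constant depends on the parametrization. By (3.7), it is of order $h_Z^2$ for the control $u$, of order $1$ for $\log u$, and of order $h_Z^{-2}$ for $1/u$.

### 3.4. Main result

We now choose the measurement so that the spurious point is the global discrete solution, while the continuous problem is convex in $1/u$.

**Theorem 3.5.** *Let Assumption 3 hold. There are $u_a\ge1$ and a non-empty open set $\mathcal D\subset L^2(\Omega)$ such that the following is true for $U_{ad}=[u_a,\infty)$ and every $y_d\in\mathcal D$.*

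1. *The reduced functional is a strongly convex function of $1/u$. Problem (P) has exactly one local solution $\bar u$. It is global, lies in $(u_a,\infty)$, and satisfies $f''(\bar u)>0$.*
2. *For small $h$, the discrete problem has exactly one global solution. It is the point $u_h$ of Theorem 3.4 and has all the properties stated there.*
3. *For small $h$ we have $u_h-\bar u\ge c/h_Z$. Moreover,*
$$\gamma:=f(\bar u)-\lim_{h\to0}f_h(u_h)>0.$$

*Proof.* Put $e=w^0+\beta\phi-y_d$. Then

$$F(t,\theta)=\tfrac12\|e+R(t)-(1-\theta)\beta\phi\|^2,\qquad \partial_t^2F(t,1)=\|R'(t)\|^2+(e+R(t),R''(t)).$$

Since $R(0)=0$ and $R'(0)=\zeta\neq0$, there are $t_a\in(0,1]$ and $\varepsilon>0$ with

$$\partial_t^2F(t,1)\ge\tfrac12\|\zeta\|^2\qquad\text{for }0\le t\le t_a,\ \|e\|<\varepsilon. \tag{3.9}$$

We may assume $\varepsilon\le\min(\frac12t_a\|\zeta\|,\,\beta\|\phi\|)$. Set $u_a=1/t_a$ and

$$A=-\frac{(e,\zeta)}{\|\zeta\|},\qquad B=\frac{(e,\phi)}{\|\phi\|},\qquad \mathcal D=\{y_d:\ \|e\|<\varepsilon,\ 0<2A<B\}.$$

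This set is open. By Lemma 3.3, $\zeta$ and $\phi$ are linearly independent. Thus some $e$ has $A=1$ and $B=3$, and its small positive multiples give elements of $\mathcal D$.

Let $y_d\in\mathcal D$. By (3.9) and $A<\varepsilon$,

$$\partial_tF(0,1)=-A\|\zeta\|<0,\qquad \partial_tF(t_a,1)\ge-A\|\zeta\|+\tfrac12t_a\|\zeta\|^2>0.$$

So the strongly convex function $F(\cdot,1)$ has its minimizer $\bar t$ in $(0,t_a)$. This proves 1 with $\bar u=1/\bar t$. Furthermore,

$$f(\bar u)\ge\tfrac12\|e\|^2-A\|\zeta\|\bar t+\tfrac14\|\zeta\|^2\bar t^{\,2}\ge\tfrac12\|e\|^2-A^2.$$

Next, $1-\theta^*=B/(\beta\|\phi\|)\in(0,1)$, so Theorem 3.4 applies. It gives

$$f_h(u_h)\to F(0,\theta^*)=\tfrac12\|e\|^2-\tfrac12B^2.$$

Hence $\gamma\ge\frac12B^2-A^2>0$. Together with $u_h\ge c/h_Z$, this proves 3.

To prove 2, minimize $F_h$ over the compact graph $\{(t,\theta_h(t)):0\le t\le t_a\}$. By (3.4), every accumulation point of minimizers lies in

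$$L=\big([0,t_a]\times\{1\}\big)\cup\big(\{0\}\times[0,1]\big).$$

The minimal values are at most $f_h(u_h)$, so by (3.6) the value of $F$ at such a point is at most $F(0,\theta^*)$. Since $\gamma>0$, the only point of $L$ with this property is $(0,\theta^*)$. For small $h$, every minimizer therefore has its second coordinate in $\Theta$. This coordinate then equals $\vartheta_h$, which means that the minimizer corresponds to $u_h$. □

Theorem 3.5 rules out both improvements discussed in the introduction. The discrete solutions have a convergent SSC constant in (1.3), convergent states and convergent costs. Even the values $1/u_h$ converge, but their limit $t=0$ is a strict local *maximizer* of $F(\cdot,1)$ on $[0,t_a]$.

Moreover, any valid bound on the distance from $u_h$ to a local solution is at least $c/h_Z$. This applies to every refinement of a sufficiently fine mesh that respects Assumption 2. An adaptive loop that starts there and solves the discrete problems globally never verifies its solution to a prescribed small tolerance. By (3.6), the discrete problem also has a local solution near $\bar u$, in agreement with the local theory, but that solution has the larger cost.

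## 4. Application to regularized problems and examples

### 4.1. Upper bounds and regularization

An upper bound or a coercive penalty removes the spurious global solution in the limit $h\to0$. The next result determines how fine the mesh must be for this to happen.

**Theorem 4.1.** *In the setting of Theorem 3.5, fix $y_d\in\mathcal D$ and a neighborhood $N$ of $\bar u$. There are $c_1,C_1,h_0>0$ such that the following holds for $h\le h_0$ and every nondecreasing $j:U_{ad}\to[0,\infty]$ with $j(\bar u)\le c_1$.*

1. *All global minimizers of $f+j$ lie in $N$.*
2. *If $j(C_1/h_Z)\le c_1$, then all global minimizers of $f_h+j$ are larger than $c_1/h_Z$.*
3. *If $j(c_1/h_Z)\ge C_1$, then all global minimizers of $f_h+j$ lie in $N$.*

*Proof.* Let $\omega_h=\max|F_h-F|$, which tends to zero. By (3.3), (3.4) and (3.6),

$$|f_h(u)-f(u)|\le\omega_h+C\big(1-\theta_h(1/u)\big)\le\omega_h+C_2h_Zu.$$

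By (3.9), there is $\eta\in(0,\gamma/4]$ with $f\ge f(\bar u)+4\eta$ on $U_{ad}\setminus N$. Choose $c_1=\min(\eta,\eta/(2C_2))$. Choose $C_1>f(\bar u)+2\eta$ so large that $u_h\le C_1/h_Z$ for small $h$. For small $h$ we then have $\bar u<c_1/h_Z$ and

$$|f_h-f|\le\eta\ \text{ on }[u_a,c_1/h_Z],\qquad f_h(u_h)\le f(\bar u)-3\eta.$$

Claim 1 follows from $(f+j)(\bar u)\le f(\bar u)+\eta$.

In case 2, $(f_h+j)(u_h)\le f(\bar u)-2\eta$, whereas $f_h+j\ge f(\bar u)-\eta$ on $[u_a,c_1/h_Z]$.

In case 3, $(f_h+j)(\bar u)\le f(\bar u)+2\eta$. On the other hand, $f_h+j\ge C_1$ on $[c_1/h_Z,\infty)$, and $f_h+j\ge f(\bar u)+3\eta$ on $[u_a,c_1/h_Z]\setminus N$. □

Since $f$ increases strictly on $[\bar u,\infty)$, the function $f+j$ has no local minimizer of finite value to the right of $\bar u$. The solutions in case 2 are therefore spurious. For large $u_b$ or small $\kappa$, the transition from case 2 to case 3 occurs at the following scales.

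| Modification of (P) | Transition |
|---|---|
| constraint $u\le u_b$ | $h_Z\asymp 1/u_b$ |
| $j(u)=\frac\kappa2u^2$ | $h_Z\asymp\sqrt\kappa$ |
| $j(u)=\frac\kappa2(\log u)^2$ | $\log(1/h_Z)\asymp\kappa^{-1/2}$ |

Among quasi-uniform meshes with $h\le h_0$, verifying the global discrete solution thus needs at least $c\,u_b^3$, $c\,\kappa^{-3/2}$ or $\exp(c/\sqrt\kappa)$ unknowns, respectively. These bounds hold for every test. Graded meshes need far fewer unknowns to reach the transition, since only $h_Z$ matters.

### 4.2. Other conforming discretizations

The gap is caused by the continuity of the trial functions. Higher degrees or anisotropic meshes do not remove it for all data, but one additional trial function does.

**Proposition 4.2.** *Let Assumption 3 hold and $U_{ad}=[u_a,\infty)$ with $u_a\ge1$.*

1. *Let $Y_m\subset Y\cap C(\overline\Omega)$ be any sequence of finite-dimensional spaces, with reduced functionals $f_m$. Then there is $y_d$ with $\liminf_m\inf_{U_{ad}}f_m=0<\inf_{U_{ad}}f$.*
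2. *The Galerkin solutions in $Y_h+\mathbb R\psi$, with $\psi$ from (2.1), converge to $y(u)$ in $Y$ uniformly on $U_{ad}$.*

*Proof.* A function in $Y_m\cap V$ vanishes on $Z$, so it belongs to $W$. The Galerkin solutions for $u=\infty$ are bounded in $W$. A subsequence converges weakly in $Y$ and strongly in $L^2(\Omega)$ to some $y_d\in W$. Along this subsequence, $\inf f_m\to0$. By (3.1), $y_d\ne y(u)$ for all $u\in[1,\infty]$, and compactness gives $\inf f>0$.

For 2, note that $V=W+\mathbb R\psi$. By Lemma 2.3, every element of $V$ is a limit of functions in $W_h+\mathbb R\psi$. Now Lemma 2.1 applies as in the first paragraph of the proof of Theorem 2.4. □

### 4.3. Examples

**Example 1.** Let $\Omega=(-1,1)^3$ and $g\equiv1$, and let $\Omega_1=\{|x_1|+|x_2|+|x_3|<1\}$ be the inscribed octahedron. Split $[0,1]^3$ into five tetrahedra, one of them $\operatorname{conv}(0,e_1,e_2,e_3)$. Reflection in the coordinate planes gives a fitted mesh $\mathcal T_0$ with 40 elements. Assumption 3 holds with $Z=\{\pm e_1,\pm e_2,\pm e_3\}$, so Theorems 3.5 and 4.1 apply.

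For constant $y_d$, the number $\theta^*$ is a strictly increasing affine function of that constant. Hence the spurious local solutions of Theorem 3.4 already occur for an open interval of constant measurements.

**Example 2.** Divide $(0,m)^3$ into $m^3$ unit cubes, each with its own parameter. For $m\le2$, every selected cube belongs to the ground, so the partition is not pinched. For $m\ge3$, select $[0,1]^3$ and $[1,2]^3$. The second cube is a cluster that meets the ground in a single vertex. By Theorem 2.4, the discrete optimal values on $[1,\infty)^{m^3}$ converge to the continuous one for all data if and only if $m\le2$.

**Example 3.** The planar analogue of Example 1 is $\Omega=(-1,1)^2$, $\Omega_1=\{|x_1|+|x_2|<1\}$, $u_2=1$ and $g\equiv1$. Here Theorem 2.4 gives uniform convergence, but no algebraic rate is possible. We prove only the lower bound.

**Proposition 4.3.** *In Example 3, for quasi-uniform meshes and small $h$,*

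$$\sup_{u\ge1}\|y(u)-y_h(u)\|\ge\frac{c}{|\log h|}.$$

*Proof.* We use $b$, $\ell$ and $Z$ as in Section 3. Let $w^0$ solve $-\Delta w^0=1$ with zero boundary values on each of the four triangles of $\Omega_2$, and put $w^0=0$ on $\Omega_1$. On each triangle, $w^0$ is nonnegative and belongs to $H^2$. Green's formula gives

$$\Lambda(v):=(1,v)-(w^0,v)_Y=\int_{\Omega_1}v+\int_{\partial\Omega_1}qv,\qquad 0\le q\in L^2(\partial\Omega_1).$$

The numbers $(1,y(u))$ and $(1,y_h(u))$ are the maxima over $Y$ and over $Y_h$ of

$$2(1,v)-a_u(v,v)=\|w^0\|_Y^2+2\Lambda(v)-a_u(v-w^0,v-w^0).$$

Every $v\in Y_h$ vanishes at the corners of $\Omega_1$. The discrete Sobolev inequality (cf. [6]) bounds the maximum norm of a finite element function by $C|\log h|^{1/2}$ times its $H^1$-norm. Therefore

$$\Lambda(v)^2\le C\|v-\ell(v)\|_{L^\infty(\Omega_1)}^2\le C|\log h|\,b(v,v).$$

Since $a_u(v-w^0,v-w^0)\ge u\,b(v,v)$, we conclude that

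$$(1,y_h(u))\le\|w^0\|_Y^2+C|\log h|/u.$$

For the continuous problem we use a slowly varying cut-off, similar to the one in [9]. Formula (2.1) with $Q=\overline{\Omega_1}$ and $D=\mathbb R^2\setminus\Omega$ still gives $|\nabla\psi|\le C/d_Z$. Let $\nu=u^{-1/2}$ and $s=\psi\,d_Z^\nu$. Then $s\in Y$, and

$$\|s\|_Y^2\le C/\nu,\qquad b(s,s)\le C\nu,\qquad \Lambda(s)\ge\int_{\Omega_1}d_Z>0,$$

where we used $d_Z\le1$. Thus $a_u(s,s)\le C\sqrt u$. Maximizing over $v\in w^0+\mathbb Rs$ gives

$$(1,y(u))\ge\|w^0\|_Y^2+c/\sqrt u.$$

For $u=M|\log h|^2$ with a sufficiently large fixed $M$, the two bounds yield $(1,y(u)-y_h(u))\ge c/|\log h|$. The claim follows from the Cauchy–Schwarz inequality. □
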